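# When More Reference Data Amplifies Sample Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein-gradient selection ranks synthetic samples by their Kantorovich potential against a real reference and keeps a fixed fraction of them. Qiao et al. (2026) combine it with references shared across data silos to counter selection bias. We determine how accurate one round of this rule can be when the reference is unbiased. Our model is the flat $d$-torus, $d\ge2$, with exact quadratic transport and an unlimited candidate pool. The generator is uniform, the real distribution is obtained from it by running a smooth gradient flow for time $\delta$, and the reference has $M$ independent points. As $M\to\infty$ and $\delta\to0$, the expected Wasserstein-1 error of the selected data is

$$M^{o(1)}\min\{1,\;M^{-1/d}+M^{2/d}(\delta+M^{-1/2})\}.$$

Selection therefore multiplies the generator's error by $M^{2/d}$, and enlarging the reference eventually does harm. The best reference size turns error $\delta$ into $\delta^{1/3+o(1)}$ for $d\ge6$, $\delta^{1/5+o(1)}$ for $d=5$, and $\delta^{o(1)}$ for $d\le4$. For a perfect generator, selection is consistent exactly when $d\ge4$. Ranking the same scores within each transport cell removes the amplification.

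## 1 Introduction

A generative model that is retrained on its own output can lose the diversity of the real data (Shumailov et al., 2024). A common defence is to filter the synthetic samples with a verifier (Feng et al., 2025). Qiao et al. (2026) show that this defence can cause collapse when the verifier holds only a skewed part of the real distribution. Their remedy lets several silos build Wasserstein proxies of their data, scores each candidate by the gradient of the transport cost, and retains the best fraction.

The remedy is motivated by their Theorem 3, which bounds downstream risk through the Wasserstein distance between the selected data and the real distribution. Their convergence statements concern the proxies, and leave that distance unbounded. Better collaboration could at most supply the pooled real sample in place of a proxy. We ask what would then be gained.

> **(Q1)** *How close to the real distribution is the selected data when the verifier holds an unbiased reference and computes its scores exactly?*

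Sections 3.1 and 3.2 answer **Q1** for a uniform generator on the torus, a real distribution that is a small gradient perturbation of it, and an unlimited candidate pool. In dimensions two and three the error stays bounded away from zero. This holds for any fixed number of silos and any rule that follows their unanimous preferences. For one pooled reference we find the exact exponent of the error in every dimension $d\ge2$. One of its terms increases with the reference size, which raises a second question.

> **(Q2)** *What is the smallest error over all reference sizes, and which step of the rule is responsible for it?*

Section 3.3 answers the first part of **Q2** in the same model. Up to subpolynomial factors, the selected data is never more accurate than the cube root of the generator's error, and this exponent is attained exactly when $d\ge6$. Section 4 traces the loss to the use of one global threshold.

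The size of the empirical potential and its Gaussian limit have been studied before, most recently by González-Sanz, Mordant and Sheng (2026). Such estimates do not answer **Q1** for $d\ge5$. There the sampling fluctuation that biases the selection has size $M^{-1/2}$, far below the $M^{-2/d}$ remainder in the linearization of the potential. We work below that remainder, using a linear-response estimate for the transport cells and an equidistribution theorem for the sublevel sets of the potential. Appendix A discusses earlier work.

## 2 Preliminaries

**Generator and Reference.** Write $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\mathbb W_p$ be the Wasserstein distance on $\mathbb T$.

**Assumption 1.** Fix $d\ge2$, a selection ratio $\alpha\in(0,1)$, and a smooth mean-zero function $\varphi$ on $\mathbb T$ whose level sets are null, such as $\cos2\pi x_1$. Let $\Theta_t$ be the flow of $\nabla\varphi$. The generator $\mathcal P$ is uniform on $\mathbb T$, and the real distribution is $\mathcal D^*=(\Theta_\delta)_\#\mathcal P$ with $\delta\ge0$. The reference $\mathcal Q$ is the empirical measure of $M$ independent samples $y_1,\dots,y_M$ from $\mathcal D^*$.

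For small $\delta$ we have $\mathbb W_1(\mathcal P,\mathcal D^*)\asymp\delta$. The flow gives the upper bound, and testing against $\varphi$ gives the lower bound. Unless stated otherwise, limits are taken along an arbitrary sequence with $M\to\infty$ and $\delta\to0$.

**Wasserstein-Gradient Selection.** Extend the sites $y_j$ periodically to $\mathbb R^d$. The Kantorovich potential from $\mathcal P$ to $\mathcal Q$ for the quadratic cost is

$$f=\min_jf_j,\qquad f_j(x)=\tfrac12|x-y_j|^2-w_j .$$

The periodic weights $w_j$ are determined by requiring that $\sum_jw_j=0$ and that every cell $V_j=\{f=f_j\}$ has volume $1/M$.

The calibrated score of Qiao et al. is an increasing affine function of the potential, and low scores are kept. The selected set and its error are thus

$$S=\{f\le q\}\ \text{ with }|S|=\alpha,\qquad \operatorname{Err}(M,\delta)=\mathbb E\,\mathbb W_1(\mathcal P_S,\mathcal D^*),$$

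where $\mathcal P_S$ is uniform on $S$. By stability of potentials (Santambrogio, 2015, Theorem 1.52), $\mathcal P_S$ is the limit of the best $\alpha N$ out of $N$ candidates as $N\to\infty$ with the reference fixed. All our results concern this limit. Since $\mathbb W_1\le\mathbb W_p$, the lower bounds also apply when the error is measured in $\mathbb W_p$.

**Several Silos.** Suppose that $K$ silos hold independent references of size $M$, with potentials $f^{(1)},\dots,f^{(K)}$. A selection rule is *unanimous* if it returns a set $S$ of volume $\alpha$ such that

$$x'\in S\ \text{ and }\ f^{(k)}(x)<f^{(k)}(x')\text{ for all }k\quad\Longrightarrow\quad x\in S.$$

On a finite pool, the greedy step in Scheme I of Qiao et al. has this property for any strictly increasing utility. Replacing a reference by an exact geodesic proxy multiplies $f^{(k)}$ by a positive constant and leaves the condition unchanged.

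**Random Matching.** We use two known bounds. They are proved on the unit cube and pass to the torus, where distances are smaller.

**Proposition 1 (Matching Bounds).** *Let $\mathcal Q^0$ be the empirical measure of $M$ independent uniform points, and put $h=M^{-1/d}$.*

1. *For $d\ge2$ and every $A>0$, $\ \mathbb P(\mathbb W_\infty(\mathcal P,\mathcal Q^0)>h\log M)=O(M^{-A})$ (García Trillos and Slepčev, 2015, Theorem 1.1).*
2. *For $d\ge3$, $\ \mathbb E\,\mathbb W_2^2(\mathcal P,\mathcal Q^0)=O(h^2)$ (Goldman and Trevisan, 2021, Theorem 1.1, and convexity).*

## 3 Theoretical Results

### 3.1 Unbiased References Can Produce a Constant Bias

Let $S_\varphi$ be the superlevel set of $\varphi$ of volume $\alpha$.

**Theorem 1 (Constant Bias under Collaboration).** *Let Assumption 1 hold, fix $K\ge1$, and let $S$ be produced by any unanimous rule.*

*(a) If $d\in\{2,3\}$, then $\liminf\mathbb E\,\mathbb W_1(\mathcal P_S,\mathcal D^*)>0$. This includes $\delta=0$.*

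*(b) If $\delta\ge M^{\varepsilon}\max\{M^{-2/d},M^{-1/2}\}$ for a fixed $\varepsilon>0$, then $|S\triangle S_\varphi|\to0$ in probability. The error then tends to $\mathbb W_1(\mathcal P_{S_\varphi},\mathcal P)>0$.*

The proof is in Appendix B.3. A ranking ignores the size of the scores, so it acts at full strength on a potential that tends to zero. In part (b) the generator is asymptotically exact, yet selection discards a fixed region that carries a fraction $1-\alpha$ of the real data in the limit.

### 3.2 The Exact Rate of Error Amplification

We now return to a single pooled reference.

**Theorem 2 (Amplification Law).** *Under Assumption 1,*

$$\operatorname{Err}(M,\delta)=M^{o(1)}\min\big\{1,\;M^{-1/d}+M^{2/d}\big(\delta+M^{-1/2}\big)\big\}.$$

*Moreover, $\operatorname{Err}(M,0)\to0$ if and only if $d\ge4$.*

The proof is in Appendix B.4. The three terms have simple interpretations. The set $S$ is a union of at most $M$ balls, and this granularity costs $h=M^{-1/d}$. Across one cell the score varies by about $h^2$. The generator's error tilts the score by $-\delta\varphi$, which changes the local acceptance rate by about $\delta/h^2$. The correction points in the right direction but overshoots by the factor $h^{-2}$. Finally, sampling noise in the reference acts as a random tilt of size $M^{-1/2}$.

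### 3.3 The Wasserstein Cost at the Best Reference Size

Since Theorem 2 is not monotone in $M$, a verifier might try to tune the size of its reference.

**Theorem 3 (Cube-Root Barrier).** *Under Assumption 1, as $\delta\downarrow0$,*

$$\inf_{M\ge1}\operatorname{Err}(M,\delta)=\delta^{\beta_d+o(1)},\qquad 
\beta_d=\begin{cases}0,&d\le4,\\ 1/5,&d=5,\\ 1/3,&d\ge6.\end{cases}$$

*For $d\le3$ the infimum is bounded away from zero.*

The proof is in Appendix B.5, and Table 1 collects the rates. Keeping a random fraction of the candidates has error of order $\delta$. In this model, Wasserstein-gradient selection is therefore polynomially worse than random selection at every reference size.

| Dimension | $2,3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| $\operatorname{Err}(M,0)$ | $\asymp1$ | $M^{-o(1)}$, tends to $0$ | $M^{-1/10+o(1)}$ | $M^{-1/d+o(1)}$ |
| $\inf_M\operatorname{Err}(M,\delta)$ | $\asymp1$ | $\delta^{o(1)}$ | $\delta^{1/5+o(1)}$ | $\delta^{1/3+o(1)}$ |

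*Table 1. Error after selection under Assumption 1.*

## 4 Methodology: Ranking Within Cells

The transport plan that produces the scores also assigns each candidate to a reference point. Let $S_{\rm cell}$ consist of the lowest-scoring fraction $\alpha$ of each cell $V_j$.

**Proposition 2 (No Amplification).** *We have $\mathbb W_2(\mathcal P_{S_{\rm cell}},\mathcal Q)\le\mathbb W_2(\mathcal P,\mathcal Q)$. Under Assumption 1 with $d\ge3$,*

$$\mathbb E\,\mathbb W_2(\mathcal P_{S_{\rm cell}},\mathcal D^*)=O(\delta+M^{-1/d}).$$

*For $d=2$ the same holds with $M^{-1/2}\log M$ in place of $M^{-1/d}$.*

*Proof.* Sending $V_j\cap S_{\rm cell}$ to $y_j$ transports $\mathcal P_{S_{\rm cell}}$ to $\mathcal Q$. On $V_j$ the score increases with $|x-y_j|$, so the retained points have at most the average cost of the cell. This proves the first claim. The flow couples $\mathcal Q$ to a uniform sample, and $\mathcal D^*$ to $\mathcal P$, with displacement $O(\delta)$. Proposition 1 and the triangle inequality give the rest. ∎

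The proposition removes the amplification. It does not show an advantage over random selection.

## 5 Lessons Learned

**A Better Reference Does Not Suffice.** No general guarantee can bound the error of globally thresholded selection by a constant times the sum of the generator's error and the reference's error. Under Assumption 1 both can tend to zero while the error after selection stays constant. Such a guarantee requires a different selection step.

**Scope.** We analyse one round with exact transport and unlimited candidates, in a fixed dimension. The sharp rates use the uniform generator and a single reference. Entropic scores and barycenters of several silos are not covered. For realistic $M$ the factor $M^{2/d}$ is modest in high dimension, so our results do not conflict with the image experiments of Qiao et al. We bound the Wasserstein term in their risk estimate from below, and make no claim about the risk itself.

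## Impact Statement

A filter can remove a large part of a population even when its reference data is representative. Audits of synthetic-data pipelines should therefore examine the retained distribution as well as the reference.

## A Related Work

### A.1 Model Collapse and Data Selection

Ferbach et al. (2024) show that repeated curation by a reward concentrates a model on high-reward outputs. Qiao et al. (2026) obtain a related collapse from a skewed local reference. In both cases the verifier prefers something other than the real distribution. Our verifier samples the real distribution itself.

Just et al. (2023) introduced the calibrated dual potential as a data value, and Li et al. (2024) computed it across silos. Its justification is a derivative of the transport cost, valid for small changes of mass. We quantify the effect of using it to delete a constant fraction of the data.

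### A.2 Optimal Transport

Linearizing random matching to a Poisson equation is due to Caracciolo et al. (2014). Rigorous forms, with bounds on the displacement, appear in Ambrosio, Glaudo and Trevisan (2019), Goldman, Huesmann and Otto (2021), and Goldman and Huesmann (2022). González-Sanz et al. (2026) prove fast rates and a functional central limit theorem for empirical potentials, and Kono (2026) treats functionals of the potential. We claim no novelty for the size of the potential or its Gaussian limit. Lemma 1 derives the periodic estimates that we need, and Theorem 1 is a fairly direct consequence of estimates of this kind.

D'Achille et al. (2026) and Goldman, Koch and Trevisan (2026) prove concentration of the total matching cost, and S. Feng (2026) studies its fluctuations for $d\ge5$. The gradient of the cost with respect to a site is local. The selected mass in a region depends on every site through the weights, so its gradient involves an elliptic equation on the cells.

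To handle that equation we borrow finite-volume estimates from Eymard et al. (2000). The strategy of combining a variance inequality with elliptic estimates comes from stochastic homogenization (Gloria and Otto, 2011). To our knowledge, the equidistribution bound in Lemma 5 and the rates in Theorems 2 and 3 are new.

## B Proof

Constants $c,C>0$ may depend on $d,\alpha,\varphi$ and on fixed exponents. Put $h=M^{-1/d}$. An event has *overwhelming probability* if it fails with probability $O(M^{-A})$ for every $A$. Functions and measures on $\mathbb T$ are identified with their periodic lifts, and sums over sites or facets run over one period.

Let $\kappa$ be a smooth radial probability density supported in the unit ball, and let $\kappa_b=b^{-d}\kappa(\cdot/b)$. Let $\Gamma$ be the mean-zero Green function of $\Delta$ on $\mathbb T$. Put $\Gamma_b=\kappa_b*\Gamma$ and $\mathring f=f-\int f$. We write $p'=p/(p-1)$.

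Take independent uniform points $Y_1,\dots,Y_M$. The symbols $\mathcal Q^t,f^t,S^t$ denote the reference, potential and selected set for the sites $\Theta_t(Y_j)$. Assumption 1 is the case $t=\delta$, and $\mathbb W_\infty(\mathcal Q^t,\mathcal Q^0)\le Ct$.

### B.1 Auxiliary Lemmata

This subsection is deterministic and assumes only that the sites are distinct. The transport map $T(x)=x-\nabla f(x)$ equals $y_j$ on $V_j$. It is monotone, because $|x|^2/2-f$ is convex.

A *radius bound* is a number $r\in[h,\sqrt d]$ such that $V_j\subset B(y_j,r)$ for all $j$. The value $\sqrt d$ is always one. Given $r$, put $\Lambda=Mr^d\ge1$.

**Lemma 1 (Linearization).** *Let $1<p<\infty$, $\varepsilon>0$ and $\mathbb W_\infty(\mathcal P,\mathcal Q)\le\ell\le1/4$.*

*(a) If $p'>d/2$, then $\|\mathring f-\Gamma*\mathcal Q\|_p\le C\|\nabla f\|_{2p}^2$.*

*(b) $\|\mathring f-\Gamma_\ell*\mathcal Q\|_p+\|\nabla f\|_{2p}^2\le C\ell^2\log^2(1/\ell)$.*

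*(c) $\|\nabla f\|_\infty\le C\ell^{1-\varepsilon}$.*

*Proof.* Put $m=\|\nabla f\|_{2p}^2$ and $T_t(x)=x-t\nabla f(x)$. For smooth $g$, expand $g(Tx)$ to second order at $x$ and integrate. This gives

$$\Big|\int(\Gamma*\mathcal Q-\mathring f)\,\Delta g\Big|\le m\int_0^1(1-t)\,\|\nabla^2g\circ T_t\|_{p'}\,dt.\tag{1}$$

Monotonicity gives

$$|T_tx-T_tx'|\ge\max\{(1-t)|x-x'|,\ t|Tx-Tx'|\}.\tag{2}$$

(a) For $t<1$ the map $T_t$ is injective, and on each cell it is a homothety of ratio $1-t$. Hence $\|\nabla^2g\circ T_t\|_{p'}\le(1-t)^{-d/p'}\|\nabla^2g\|_{p'}$. The integral in (1) converges when $p'>d/2$. Conclude by duality and the Calderón–Zygmund inequality $\|\nabla^2g\|_{p'}\le C\|\Delta g\|_{p'}$.

(b) The preimage under $T_t$ of a ball of radius $\ell$ has volume at most $C\ell^d$. For $t\le1/2$, (2) bounds its diameter by $4\ell$. For $t\ge1/2$, its image under $T$ has diameter at most $4\ell$, and such a set has $\mathcal Q$-mass at most $C\ell^d$.

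Thus $\kappa_\ell*(T_t)_\#\mathcal P\le C$. By Jensen's inequality, $\|(\kappa_\ell*\nabla^2g)\circ T_t\|_{p'}\le C\|\nabla^2g\|_{p'}$. Apply (1) to $\kappa_\ell*g$ and use $\|f-\kappa_\ell*f\|_p\le\ell\sqrt m$. With $G=\Gamma_\ell*\mathcal Q$, we obtain

$$\|\mathring f-G\|_p\le C(m+\ell^2).\tag{3}$$

Let $(X,Y)$ couple $\mathcal P$ and $\mathcal Q$ at distance at most $\ell$. Then $G(x)=\mathbb E[\Gamma_\ell(x-Y)-\Gamma_\ell(x-X)]$. Since $|\nabla^2\Gamma_\ell(z)|\le C(|z|+\ell)^{-d}$, we have $\|\nabla G\|_\infty\le\lambda:=C\ell\log(1/\ell)$. We may assume $\lambda\ge\ell$.

Define $v(y_j)=-w_j-\int f-G(y_j)$ and $a=\mathring f-G+\lambda^2$. Because $f\le f_j$, with equality on $V_j$,

$$v(TX)\le a(X)-\tfrac14|\nabla f(X)|^2,\qquad v(Y)\ge a(X)-3\lambda^2 .$$

The two left sides have the same law. For the increasing function $\Psi(s)=|s|^{p-1}s$, it follows that

$$\int\big[\Psi(a)-\Psi(a-\tfrac14|\nabla f|^2)\big]\le\int\big[\Psi(a)-\Psi(a-3\lambda^2)\big].$$

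For $s\ge0$ we have $2^{1-p}s^p\le\Psi(a)-\Psi(a-s)\le ps(|a|+s)^{p-1}$. Together with (3), this gives $m^p\le C\lambda^2(m+\lambda^2)^{p-1}$. Hence $m\le C\lambda^2$, which proves (b).

(c) Let $\xi=\nabla f(x_0)$ and $|z+\xi/2|\le|\xi|/4$. Monotonicity gives

$$\nabla f(x_0+z)\cdot z\le|z|^2+\xi\cdot z\le-\tfrac3{16}|\xi|^2 .$$

So $|\nabla f|\ge|\xi|/4$ on a ball of radius $|\xi|/4$, and $|\xi|^{2p+d}\le Cm^p$. Apply (b) with $p$ large. ∎

For a facet $F=V_j\cap V_k$, let $|F|$ be its area, $d_F=|y_j-y_k|$ and $[u]=u_j-u_k$. The facet is orthogonal to $y_k-y_j$. For periodic sequences $u,v$ define

$$\mathcal E(u,v)=\sum_F\frac{|F|}{d_F}[u][v]=\sum_j(Lu)_jv_j,\qquad (Lu)_j=\sum_{F\subset\partial V_j}\frac{|F|}{d_F}(u_j-u_k).$$

Write $\mathcal E(u)=\mathcal E(u,u)$, and let $\bar u$ be the function equal to $u_j$ on $V_j$. The next estimates are standard for finite volumes (Eymard et al., 2000).

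**Lemma 2 (Cell Estimates).** *Let $r$ be a radius bound. Then $d_F\le2r$, $|\partial V_j|\le Cr^{d-1}$, and $\sum_F|F|d_F=d$. If $\sum_ju_j=0$ and $U=\kappa_r*\bar u$, then*

$$\|\bar u\|_2+r^{-1}\|\bar u-U\|_2+\|\nabla U\|_2\le C\,\mathcal E(u)^{1/2}.$$

*Proof.* The first two bounds hold because each $V_j$ is a convex subset of $B(y_j,r)$. For the identity, apply the divergence theorem to $x-y_j$ on $V_j$ and sum over $j$.

Fix $\eta\ne0$. Let $c_F$ be the absolute cosine between $\eta$ and the normal of $F$. Over the facets crossed by a generic segment $[x,x+\eta]$, the sum $\sum d_Fc_F$ telescopes to $(T(x+\eta)-Tx)\cdot\eta/|\eta|\le|\eta|+2r$. The set of $x$ whose segment crosses $F$ has volume $|F||\eta|c_F$. Cauchy–Schwarz with the weights $d_Fc_F$ therefore gives

$$\|\bar u(\cdot+\eta)-\bar u\|_2^2\le|\eta|(|\eta|+2r)\,\mathcal E(u).$$

Integrate these differences over the unit cube, against $\kappa_r$, and against $\nabla\kappa_r$. ∎

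For a level $q$, let $\rho$ be surface measure on $\{f=q\}$ divided by $|\nabla f|$. Inside $V_j$ this level set lies on a sphere centred at $y_j$ of radius at most $r$. Hence

$$\rho(V_j)\le Cr^{d-2},\qquad \operatorname{Per}\{f\le q\}\le CMr^{d-1}.\tag{4}$$

**Lemma 3 (First Variation; cf. de Gournay et al., 2019).** *The weights are $C^1$ functions of the distinct sites. For site velocities $\dot y_j$ we have $\dot f_j=-(x-y_j)\cdot\dot y_j-\dot w_j$, and every periodic $u$ satisfies*

$$\sum_F\frac{[u]}{d_F}\int_F(\dot f_j-\dot f_k)=0.\tag{5}$$

*If $d\ge3$ and $g$ is continuous, then $\int_{\{f\le q\}}g$ is $C^1$ in the sites and in $q$, with derivative $\int g\,(\dot q-\dot f)\,d\rho$.*

*Proof.* Each cell is a polytope with nonempty interior. Two of its constraints cannot define the same facet. Otherwise three collinear sites would tie on a hyperplane, and the middle cell would have empty interior.

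The cell volumes are therefore $C^1$ in $(y,w)$, and the facet $F$ moves out of $V_j$ with normal speed $-(\dot f_j-\dot f_k)/d_F$. The derivative of the volumes in $w$ is $L$. Its kernel consists of the constants, because the cell graph is connected. The implicit function theorem gives the first claim, and conservation of the volumes gives (5).

The set $\{f\le q\}$ is the union of the balls $\{f_j\le q\}$. Their boundaries move with normal speed $(\dot q-\dot f_j)/|\nabla f_j|$ and meet one another in sets of zero area. The contribution of a ball is bounded by a constant times its radius to the power $d-2$, so it is continuous when the ball vanishes. ∎

Next we show that moving the sites along $\nabla\varphi$ tilts the score by $-\varphi$, with relative error $O(r)$ however small the movement is. Define

$$\Phi(t)=\int_{S^t}\varphi,\qquad \mathcal V(t)=\int(\varphi-\langle\varphi\rangle)^2\,d\rho .$$

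Here $\rho$ is taken at the threshold of $S^t$, and $\langle\cdot\rangle$ is the average with respect to $\rho$.

**Lemma 4 (Linear Response).** *Suppose that $r$ is a radius bound at all times in $[0,t]$. Then*

$$\|\mathring f^t-\mathring f^0+t\varphi\|_2\le Ctr.\tag{6}$$

*If $d\ge3$, then also*

$$|S^t\triangle S^0|\le Ct\Lambda r^{-2},\qquad|\Phi'(t)|\le C\Lambda r^{-2},\qquad\Phi'(t)\ge\tfrac12\mathcal V(t)-C\Lambda.\tag{7}$$

*Proof.* Let $\varphi_j$ be the first-order Taylor polynomial of $\varphi$ at $y_j$, and put $z_j=\dot w_j-\varphi(y_j)$. Then $\dot f_j=-\varphi_j-z_j$.

The gradient in $y$ of $\varphi(y)+\nabla\varphi(y)\cdot(x-y)$ is $\nabla^2\varphi(y)(x-y)$. For $x\in F$ and $y\in[y_j,y_k]$ we have $|x-y|\le r$. Hence $|\varphi_j-\varphi_k|\le Crd_F$ on $F$. Taking $u=z$ in (5) gives

$$\mathcal E(z)\le Cr\sum_F|F|\,|[z]|\le Cr\,\mathcal E(z)^{1/2}\Big(\sum_F|F|d_F\Big)^{1/2}.$$

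So $\mathcal E(z)\le Cr^2$. Since $|\varphi-\varphi_j|\le Cr^2$ on $V_j$, Lemma 2 yields

$$\dot f=-\varphi+\text{const}+e,\qquad\frac1M\sum_j\sup_{V_j}e^2\le Cr^2 .$$

Integrating in time proves (6). By (4), we also have $\int e^2d\rho\le C\Lambda$ and $\rho(\mathbb T)\le C\Lambda r^{-2}$.

The set $S^t$ has positive perimeter, so $\rho(\mathbb T)>0$. Its threshold is therefore $C^1$, with $\dot q=\langle\dot f\rangle$. Lemma 3 gives

$$\frac d{dt}\int_{S^t}g=\int(g-\langle g\rangle)(\varphi-e)\,d\rho .$$

For continuous $|g|\le1$ this is at most $C\Lambda r^{-2}$ in absolute value, which proves the first two bounds in (7). For $g=\varphi$ it is at least $\frac12\mathcal V-\frac12\int e^2d\rho$. ∎

### B.2 Equidistribution of the Selected Set

In this subsection $\delta=0$.

**Lemma 5 (Equidistribution at Every Scale).** *Let $d\ge5$ and $\varepsilon>0$. For each deterministic $b\in(0,1]$, with overwhelming probability,*

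$$\|\kappa_b*\mathbf 1_S-\alpha\|_\infty\le M^\varepsilon(h/b)^{(d-4)/2}.$$

*The probability bound is uniform in $b$.*

*Proof.* Fix a small $\theta>0$ and put $r=h^{1-\theta}$, so that $\Lambda=M^\theta$. By Lemma 1(c), for large $M$ this is a radius bound on the event

$$\mathcal G=\{\mathbb W_\infty(\mathcal P,\mathcal Q^0)\le2h\log M\}.$$

The claim is trivial for $b<r$ if $\theta\le\varepsilon$, so assume $b\ge r$. Fix a point $x_0$ and a deterministic level $q$. Set

$$g=\kappa_b(\cdot-x_0),\qquad H=\int_{\{f\le q\}}g,\qquad\omega_j=b+\operatorname{dist}(y_j,x_0).$$

In this proof, $\lesssim$ hides a factor $C\Lambda^C$ whose exponent depends only on $d$. Steps 1 to 4 show that on $\mathcal G$,

$$\sum_j\omega_j^2|\nabla_{y_j}H|^2\lesssim(r/b)^{d-4}.\tag{8}$$

**Step 1: The adjoint equation.** Put $s_j=\int_{V_j}g\,d\rho$. Let $u$ be the mean-zero solution of $(Lu)_j=s_j-M^{-1}\sum_is_i$, and define the currents $J_F=|F|[u]/d_F$.

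By Lemma 3,

$$\dot H=\sum_j\int_{V_j}g\,(x-y_j)\cdot\dot y_j\,d\rho+\sum_js_j\dot w_j .$$

The last sum equals $\mathcal E(u,\dot w)$, because $\sum_j\dot w_j=0$. Eliminating it with (5) gives

$$|\nabla_{y_j}H|\le r\Big(s_j+\sum_{F\subset\partial V_j}|J_F|\Big).\tag{9}$$

By (4), the function $M\bar s$ is supported within $3b$ of $x_0$ and satisfies $M\bar s\lesssim r^{-2}b^{-d}$. Put $\sigma=M\bar s-\int M\bar s$ and $D=r^{-2}b^{2-d/2}$. Then $\mathcal E(u,v)=\int\sigma\bar v$, and

$$\|\sigma\|_p\lesssim r^{-2}b^{d/p-d},\qquad\|\bar\omega^2\sigma\|_2\lesssim D,\qquad\|\bar\omega\sigma\|_2+\|\bar\omega M\bar s\|_2\lesssim D/b.\tag{10}$$

Let $U=\kappa_r*\bar u$. Lemma 2 and the Sobolev inequality give

$$\mathcal E(u)\le\|\sigma\|_2\|\bar u-U\|_2+\|\sigma\|_{\frac{2d}{d+2}}\|U\|_{\frac{2d}{d-2}}\lesssim(D/b)\,\mathcal E(u)^{1/2}.$$

In particular, $r\,\mathcal E(u)^{1/2}\lesssim D$.

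**Step 2: An $L^2$ bound by duality.** Let $\psi_0$ be the mean-zero solution of $-\Delta\psi_0=U$. Put $\psi=\kappa_r*\psi_0$ and $v_j=\psi(y_j)$. With $n=(y_j-y_k)/d_F$, the divergence theorem gives

$$\|U\|_2^2=-\int\bar u\,\Delta\psi=\sum_F[u]\int_F\partial_n\psi .$$

The quotient $[v]/d_F$ is the average of $\partial_n\psi$ on the segment $[y_k,y_j]$. It differs from any value of $\partial_n\psi$ on $F$ by at most $rm_j$, where $m_j=\sup_{B(y_j,2r)}|\nabla^2\psi|$. By Cauchy–Schwarz and Lemma 2,

$$\big|\|U\|_2^2-\mathcal E(u,v)\big|\le Cr\,\mathcal E(u)^{1/2}\Big(\sum_jr^dm_j^2\Big)^{1/2}.$$

We have $r^dm_j^2\le C\int_{B(y_j,3r)}|\nabla^2\psi_0|^2$. Each point lies in at most $C\Lambda$ of these balls, since the corresponding cells have volume $1/M$ and lie within $4r$ of it. The right side is therefore $\lesssim D\|U\|_2$.

Next, $|\bar v(x)|\le Cr^{-d}\int_{B(x,2r)}|\psi_0|$. Since $d\ge5$, the Sobolev inequality gives $\|\bar v\|_{2d/(d-4)}\le C\|U\|_2$. Hence

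$$|\mathcal E(u,v)|\le\|\sigma\|_{\frac{2d}{d+4}}\|\bar v\|_{\frac{2d}{d-4}}\lesssim D\|U\|_2 .$$

Thus $\|U\|_2\lesssim D$, and Lemma 2 gives $\|\bar u\|_2\lesssim D$.

**Step 3: Weighted energy.** Expanding the squares shows that

$$\mathcal E(\omega u)=\mathcal E(u,\omega^2u)+\sum_F\frac{|F|}{d_F}[\omega]^2u_ju_k .$$

By (10), the first term is at most $\|\bar\omega^2\sigma\|_2\|\bar u\|_2\lesssim D^2$. Since $|[\omega]|\le d_F$, the second is at most

$$\sum_F|F|d_F(u_j^2+u_k^2)\le C\Lambda\|\bar u\|_2^2\lesssim D^2 .$$

Using $\omega_j[u]=[\omega u]-u_k[\omega]$ and the same bound, we get

$$\sum_j\omega_j^2\,\mathcal E_j\lesssim D^2,\qquad\text{where }\ \mathcal E_j=\sum_{F\subset\partial V_j}\frac{|F|}{d_F}[u]^2.\tag{11}$$

**Step 4: Sites that nearly coincide.** The energy does not directly control $J_F$ when $d_F$ is very small, so we use conservation of current.

A ball of radius $r$ contains at most $n_0=M|B(0,2r)|\le C\Lambda$ sites. Link two sites when their distance is below $r/n_0$, and call the connected components clusters. A connected set of $\lfloor n_0\rfloor+1$ sites would fit in a ball of radius $r$. So every cluster has at most $n_0$ sites and diameter at most $r$.

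Let $I_j$ be the sum of $|J_F|$ over the facets of $V_j$ that lead to another cluster. These facets have $d_F\ge r/n_0$, so Cauchy–Schwarz gives $I_j^2\lesssim r^{d-2}\mathcal E_j$.

Now take a facet between sites $j,k$ of one cluster $\mathcal C$, with $u_j>u_k$. Sum $(Lu)_i$ over the set $\{i\in\mathcal C:u_i\ge u_j\}$. Currents inside this set cancel, and all currents from it to the rest of $\mathcal C$ are nonnegative. Therefore

$$|J_F|\le\sum_{i\in\mathcal C}\big(|(Lu)_i|+I_i\big).$$

Each cell has at most $n_0$ such facets, and the weights $\omega_i$ within a cluster agree up to a factor $2$. Combining (9), (10) and (11),

$$\sum_j\omega_j^2|\nabla_{y_j}H|^2\lesssim r^2\sum_j\omega_j^2\big(s_j^2+(Lu)_j^2+I_j^2\big)\lesssim\frac{r^2D^2}{Mb^2}+r^dD^2\lesssim(r/b)^{d-4}.$$

This is (8).

**Step 5: Concentration.** The uniform measure on $\mathbb T$ satisfies

$$\operatorname{Var}(\phi)\le C\int\operatorname{dist}(x,x_0)^2\,|\nabla\phi|^2 .$$

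To see this, subtract the mean of $\phi$ on $\mathbb T\setminus B(x_0,1/8)$ and use the Poincaré inequality on that connected domain. Then multiply $\phi$ by a cutoff equal to $1$ on $B(x_0,1/8)$ and supported in $B(x_0,1/4)$. Apply Hardy's inequality $\int\phi^2\le4d^{-2}\int|x-x_0|^2|\nabla\phi|^2$ to the product.

The variance inequality tensorizes over the sites. Applying it to $|X-\mathbb EX|^{p/2}$, inductively over powers of two, gives

$$\|X-\mathbb EX\|_{L^p}\le C_p\Big\|\Big(\sum_j\omega_j^2|\nabla_{y_j}X|^2\Big)^{1/2}\Big\|_{L^p}\tag{12}$$

for $X\in W^{1,\infty}(\mathbb T^M)$.

Take $X=\chi H$, where

$$\chi=\min\Big\{1,\Big(2-\frac{\mathbb W_\infty(\mathcal P,\mathcal Q^0)}{h\log M}\Big)_+\Big\}.$$

The cutoff $\chi$ vanishes outside $\mathcal G$ and is $h^{-1}$-Lipschitz in the sites. With overwhelming probability it equals $1$ and has zero gradient. The function $X$ is locally Lipschitz with bounded gradient away from the set where two sites coincide. That set has codimension $d\ge2$, so $X\in W^{1,\infty}$.

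By (8), (12) with large $p$, and Markov's inequality, with overwhelming probability

$$|H-\mathbb EX|\le M^{C\theta}(h/b)^{(d-4)/2},$$

where the constant in the exponent depends only on $d$. By translation invariance, $\mathbb EX$ depends on $q$ but not on $x_0$.

Finally, $|f|\le C$, because $f$ is Lipschitz and $\int f=\frac12\int|\nabla f|^2$. By (4), $H$ is $M^C$-Lipschitz in $(x_0,q)$. Take a union bound over a grid of polynomially small mesh, and use the grid level nearest to the threshold of $S$. It follows that $\kappa_b*\mathbf 1_S$ is uniformly within $2M^{C\theta}(h/b)^{(d-4)/2}$ of a constant. Its mean is $\alpha$, so taking $\theta$ small finishes the proof. ∎

**Lemma 6 (Fine Mixing).** *Let $d\ge4$, $\theta\in(0,1)$ and $r=h^{1-\theta}$. There is $c_\theta>0$ such that, for each fixed measurable $B\subset\mathbb T$, in probability,*

$$|S\cap B|\to\alpha|B|,\qquad\int_B|\mathbf 1_S-\kappa_r*\mathbf 1_S|\to c_\theta|B| .$$

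*Proof.* For $d\ge5$, Lemma 5 gives $\kappa_r*\mathbf 1_S\to\alpha$ uniformly in probability. Both claims follow, with $c_\theta=2\alpha(1-\alpha)$.

Let $d=4$. The function $\Gamma*\Gamma$ is the Green function of $\Delta^2$ and has a logarithmic singularity. Thus

$$(\Gamma_h*\Gamma_h)(z)=\frac1{8\pi^2}\log\frac1{|z|+h}+O(1).\tag{13}$$

Put $\tau^2=\|\Gamma_h\|_2^2/M\asymp h^4\log M$ and $Z=\tau^{-1}\Gamma_h*\mathcal Q^0$.

Proposition 1 and Lemma 1(b) give $\|\nabla f\|_2=O_{\mathbb P}(h)$ and $\|\nabla f\|_4=O_{\mathbb P}(h\log^2M)$. Interpolating with $p=32/31$ yields $\|\nabla f\|_{2p}^2=O_{\mathbb P}(h^2\log^{1/4}M)$. Also $\|\Gamma-\Gamma_h\|_1\le Ch^2$. Indeed, the difference is $O(h^2)$ outside $B(0,2h)$ by the mean value property, and both functions have $L^1$ norm $O(h^2)$ inside that ball. Lemma 1(a) now gives

$$\|\mathring f/\tau-Z\|_1\to0\quad\text{in probability}.\tag{14}$$

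Each $Z(x)$ is a sum of independent centred terms bounded by $C/\sqrt{\log M}$. Fix $\zeta\ne0$ and $x\ne x'$. By (13) and the Lindeberg theorem, the pairs $(Z(x),Z(x+r\zeta))$ and $(Z(x'),Z(x'+r\zeta))$ converge jointly to two independent pairs. Each limit pair is standard normal with correlation $1-\theta$.

Computing two moments shows that the distribution of $(Z(x),Z(x+r\zeta))$, for $x$ uniform in $B$, converges weakly in probability to this normal law. By (14) the same holds for $\mathring f/\tau$. Taking $B=\mathbb T$ shows that the normalized threshold converges to the normal $\alpha$-quantile. This proves the first claim.

It also proves that $\int_B|\mathbf 1_S(x)-\mathbf 1_S(x+r\zeta)|\,dx\to c_\theta|B|$. Here $c_\theta>0$ is the probability that the quantile separates the two normal variables. Since $\mathbf 1_S$ takes only the values $0$ and $1$, integrating against $\kappa(\zeta)$ gives the second claim. ∎

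### B.3 Proof of Theorem 1

**Step 1: Limits of unanimous sets.** Suppose that positive multiples of $\mathring f^{(k)}$ converge in $L^2$ to functions $H_k$, and that $\mathbf 1_S$ converges weak-$*$ to $a$. Let

$$\Omega=\{(x,x'):H_k(x)<H_k(x')\text{ for all }k\}.$$

The pairs in $\Omega$ at which some inequality $f^{(k)}(x)<f^{(k)}(x')$ fails have measure tending to zero. Unanimity gives $\iint_\Omega\mathbf 1_{S^c}(x)\mathbf 1_S(x')\to0$. Tensor products preserve weak-$*$ convergence, so

$$\iint_\Omega(1-a(x))\,a(x')\,dx\,dx'=0.\tag{15}$$

**Step 2: The drift.** By Proposition 1 and Lemma 1(c), with overwhelming probability there is a radius bound $r=o(1)$ valid throughout $[0,\delta]$. Hence (6) gives, for each silo,

$$\|\mathring f^\delta-\mathring f^0+\delta\varphi\|_2\le\delta\cdot o_{\mathbb P}(1).\tag{16}$$

**Step 3: Part (b).** Take $\ell=h\log M$. Then

$$\mathbb E\|\Gamma_\ell*\mathcal Q^0\|_2^2=\frac{\|\Gamma_\ell\|_2^2}M\le\frac{C(1+\ell^{4-d})\log M}M .$$

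Lemma 1(b) gives $\|\mathring f^0\|_2=O_{\mathbb P}((h^2+M^{-1/2})\log^4M)=o_{\mathbb P}(\delta)$. By (16), every $\mathring f^{(k)}/\delta$ tends to $-\varphi$ in probability.

Pass to a subsequence along which this convergence is almost sure, and let $a$ be any weak-$*$ limit point of $\mathbf 1_S$. Then (15) implies $\int_{S_\varphi}(1-a)\cdot\int_{S_\varphi^c}a=0$. The two factors are equal, because $\int a=\alpha$. Thus $a=\mathbf 1_{S_\varphi}$, and $|S\triangle S_\varphi|\to0$.

**Step 4: Part (a).** For $d\le3$, Lemma 1(a) and (b) with $p=2$ give

$$\|\mathring f^0-\Gamma*\mathcal Q^0\|_2=O_{\mathbb P}(h^2\log^4M)=o_{\mathbb P}(M^{-1/2}).$$

In these dimensions $\Gamma\in L^2$. The central limit theorem in $L^2$ shows that $\sqrt M\,\mathring f^0$ converges in law to a centred Gaussian field with covariance $\Gamma*\Gamma$. Its increments between distinct points are nondegenerate.

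Suppose that the expected error tends to zero along a subsequence. Then $\mathbf 1_S$ tends weak-$*$ to the constant $\alpha$ in probability. We may assume that $\delta/(\delta+M^{-1/2})\to\gamma\in[0,1]$. By (16), the centred scores divided by $\delta+M^{-1/2}$ converge in law to

$$H_k=(1-\gamma)Z_k-\gamma\varphi,$$

where the $Z_k$ are independent copies of the Gaussian field.

Skorokhod's representation and (15), with $a\equiv\alpha$, show that $\Omega$ is almost surely null. However, each pair with $\varphi(x)>\varphi(x')$ lies in $\Omega$ with probability at least $2^{-K}$. This contradicts Fubini's theorem. ∎

### B.4 Proof of Theorem 2

Let $R=\min\{1,h+h^{-2}(\delta+M^{-1/2})\}$. If $d\le3$, or if $d\ge4$ and $\delta>h$, then $R=1$ and Theorem 1 gives the rate. The consistency statement follows from Theorem 1(a) and the first claim of Lemma 6.

By passing to subsequences, it remains to treat $d\ge4$ and $\delta\le h$. In this range

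$$R\asymp h+h^{-2}M^{-1/2}+\min\{1,\delta h^{-2}\},\qquad\delta\le hR.\tag{17}$$

Fix a small $\theta>0$, and put $r=h^{1-\theta}$ and $\Lambda=M^\theta$. For large $M$, Lemma 1(c) shows that on $\mathcal G$ the number $r$ is a radius bound for all $t\in[0,h]$.

**Step 1: Upper bound.** For $d=4$ we have $R=1$, so let $d\ge5$. Put $\nu=\mathbf 1_{S^0}-\alpha$, and let $g$ be $1$-Lipschitz with mean zero. Decompose $g$ over dyadic scales using

$$\kappa_b*\kappa_b-\kappa_{2b}*\kappa_{2b}=(\kappa_b-\kappa_{2b})*(\kappa_b+\kappa_{2b}).$$

Since $\|(\kappa_b-\kappa_{2b})*g\|_\infty\le Cb$, Kantorovich duality gives

$$\mathbb W_1(\mathcal P_{S^0},\mathcal P)\le C\sum_{b=1,1/2,1/4,\dots}b\,\|\kappa_b*\nu\|_\infty .$$

By Lemma 5, the expectation of the right side is at most

$$CM^\theta\sum_bb\min\{1,(h/b)^{(d-4)/2}\}\le CM^\theta\big(h\log M+h^{-2}M^{-1/2}\big).$$

By (7), replacing $S^0$ with $S^\delta$ adds at most $C\delta M^\theta h^{-2}$ on $\mathcal G$. Replacing $\mathcal P$ with $\mathcal D^*$ adds at most $C\delta$. Hence $\operatorname{Err}\le CM^{2\theta}R$.

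**Step 2: Granularity.** We use a transport–perimeter inequality of the kind in Cavalletti and Farinelli (2021). For every $b>0$ and every set $S$ of volume $\alpha$,

$$2\alpha(1-\alpha)\le\|\mathbf 1_S-\kappa_b*\mathbf 1_S\|_1+\|\kappa_b*\mathbf 1_S-\alpha\|_1\le b\operatorname{Per}(S)+\frac Cb\,\mathbb W_1(\mathcal P_S,\mathcal P).$$

Choose $b=\alpha(1-\alpha)/\operatorname{Per}(S)$. For the selected set and any radius bound $r$, (4) then gives

$$\mathbb W_1(\mathcal P_S,\mathcal P)\ge\frac c{Mr^{d-1}}=\frac{cr}\Lambda.\tag{18}$$

**Step 3: The response is large.** Choose balls $B_1,B_2$ such that the values of $\varphi$ on the doubled balls $2B_1,2B_2$ lie in disjoint compact intervals. Put $t_*=r^2/(\Lambda\log M)\le h$.

By (7), on $\mathcal G$ we have $|S^t\triangle S^0|\le C/\log M$ for all $t\le t_*$. Lemma 6 therefore provides an event $\mathcal G'\subset\mathcal G$, of probability tending to one, on which for $i=1,2$ and all $t\le t_*$,

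$$c\le\int_{B_i}|\mathbf 1_{S^t}-\kappa_r*\mathbf 1_{S^t}|\le r\operatorname{Per}(S^t;2B_i)\le r^2\rho(2B_i).$$

On at least one doubled ball, $\varphi$ stays a fixed distance from $\langle\varphi\rangle$. Hence $\mathcal V(t)\ge cr^{-2}$. For small $\theta$ we have $\Lambda=o(r^{-2})$, and (7) gives

$$\Phi'(t)\ge cr^{-2}\ \text{ on }\mathcal G'\text{ for }t\le t_*,\qquad\Phi'(t)\ge-C\Lambda\ \text{ on }\mathcal G\text{ for }t\le h.\tag{19}$$

**Step 4: Generator error.** Translation invariance gives $\mathbb P(x\in S^0)=\alpha$, so $\mathbb E\Phi(0)=0$. Integrating (19),

$$\mathbb E\Phi(\delta)\ge cr^{-2}\min\{\delta,t_*\}-C\Lambda\delta-O(M^{-2}).\tag{20}$$

**Step 5: Reference noise.** We argue as in the Cramér–Rao inequality. Applying (7) with the radius bound $\sqrt d$ shows that $|\Phi'|\le CM$ for every configuration. We may therefore differentiate $\mathbb E\Phi(t)$ under the expectation.

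We can also differentiate the joint density of the sites $\Theta_t(Y_j)$. Its derivative at $t=0$ is $-\sum_j\Delta\varphi(Y_j)$. Equating the two expressions and using (19),

$$-\mathbb E\Big[\Phi(0)\sum_j\Delta\varphi(Y_j)\Big]=\mathbb E\Phi'(0)\ge cr^{-2}.$$

By Hoeffding's inequality, $|\sum_j\Delta\varphi(Y_j)|\le\sqrt M\log M$ with overwhelming probability. Thus $\mathbb E|\Phi(0)|\ge cr^{-2}/(\sqrt M\log M)$. Since $\Phi(0)$ is centred, its positive part carries half of this expectation. The second bound in (19) now gives

$$\mathbb E|\Phi(\delta)|\ge\frac{cr^{-2}}{\sqrt M\log M}-C\Lambda\delta-O(M^{-2}).\tag{21}$$

**Step 6: Conclusion.** Testing against $\varphi$ gives $\mathbb W_1(\mathcal P_{S^\delta},\mathcal P)\ge c|\Phi(\delta)|$. Combine (17), (18), (20) and (21) with $\mathbb W_1(\mathcal P,\mathcal D^*)\le C\delta$. This yields

$$\operatorname{Err}(M,\delta)\ge cM^{-2\theta}R-CM^\theta hR-O(M^{-2}).$$

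For $\theta<1/(3d)$ the first term dominates. Since $\theta$ is arbitrarily small, this matches Step 1. ∎

### B.5 Proof of Theorem 3

For $d\ge6$ we have $R\asymp\min\{1,h+\delta h^{-2}\}$. Its minimum has order $\delta^{1/3}$ and occurs at $h\asymp\delta^{1/3}$. For $d=5$ we have $R\asymp\min\{1,h^{1/2}+\delta h^{-2}\}$. Its minimum has order $\delta^{1/5}$ and occurs at $h\asymp\delta^{2/5}$. These reference sizes are polynomial in $1/\delta$, so Theorem 2 gives the upper bounds. For $d\le4$ the upper bound is trivial.

For the lower bound, take any sequence $(M,\delta)$ with $\delta\downarrow0$. After passing to a subsequence, one of three cases holds.

1. *$M$ is bounded.* Then (18), with $r=\sqrt d$, bounds the error away from zero.
2. *$M\to\infty$ and $M\le\delta^{-2d}$.* Then $M^{o(1)}=\delta^{o(1)}$ and $R\ge c\delta^{\beta_d}$, so Theorem 2 applies.
3. *$M>\delta^{-2d}$.* Then $\delta>M^{-1/(2d)}$, and Theorem 1(b) bounds the error away from zero.

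For $d\le3$, Theorem 1(a) gives a positive lower bound in the second case as well. ∎
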